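# Fluids You Cannot Localize: Sharp Stencil Exponents for Exactly Divergence-Free Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many velocity samples a reconstruction must read at each point if its output is to be exactly divergence-free for all data. The question arises in property-preserving kernel operator learning, where local interpolation has been proposed as a replacement for the global divergence-free interpolant. We work on the torus $\mathbb T^d$ and allow nonlinear reconstructions with data-dependent stencils. We first show that stencils of small radius rule out convergence. We then let each output value depend on any $k$ of the $M$ samples. For quasi-uniform nodes of spacing $h$, $d\in\{2,3\}$ and $s>d/2$, the optimal worst-case $L^2$ error on divergence-free $H^s$ fields is of order $h^s+h^{s-1}k^{-1/(d-1)-1/(2s)}$, up to a factor $\sqrt{\log k}$ when $d=3$. For freely placed nodes, $d\ge2$ and $s>0$, the optimal uniform error for Hölder–Zygmund smoothness $s$ is of order $M^{-s/d}+(k/M)^{(s-1)_+/d}k^{-s/(d-1)}$. The lower bounds hold for $1\le k\le M$. The upper bounds hold once $k$ exceeds a constant, and are attained by linear maps. Thus the optimal rate $M^{-s/d}$ requires stencils that grow like a power of $M$, whereas bounded stencils suffice without the constraint.

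**Keywords:** operator learning, incompressible flow, divergence-free interpolation, locality, lower bounds

## 1. Introduction

The velocity of an incompressible fluid satisfies
$$\nabla\cdot v=0,\tag{1}$$
and a numerical field that violates (1) creates or destroys mass. This matters in particle tracking, fluid–structure interaction and surrogate modeling, where velocities are often known only at finitely many nodes. Sharma et al. (2026) introduced a property-preserving kernel method (PPKM) for operator learning whose predictions satisfy (1) exactly. It turns nodal values into a field by global divergence-free kernel interpolation. For this step they state the $L^2$ rate $M^{-s/d}$ on $M$ quasi-uniform nodes, for $H^s$ fields with $s=5/2+d/2$. They list the global nature of the step as a limitation, and suggest local interpolation as a remedy that might also improve accuracy.

Existing divergence-free reconstructions fall into four main groups:

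1. global kernel interpolants and quasi-interpolants (Narcowich and Ward, 1994; Fuselier, 2008; Sun et al., 2026; Gao, 2026);
2. local kernel or polynomial fits, where each fit satisfies (1) but the assembled field need not (McNally, 2011; Trask et al., 2018);
3. the partition of unity method of Drake et al. (2021), which restores (1) through a global system for the constants in the local potentials;
4. local schemes that require integrals of the field or discretely divergence-free data (Raviart and Thomas, 1977; Falk and Winther, 2014; Gruninger and Griffith, 2024).

None of these is at once local, exactly divergence-free and applicable to arbitrary point values. The closest work is that of Drake et al., who observe that blending local interpolants loses (1). We know of no published lower bound showing that the difficulty is unavoidable, and of no earlier convergent, exactly divergence-free scheme that reads boundedly many samples per point.

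In this work we supply both. For reconstructions on the torus that satisfy (1) for all data, we prove the following.

- If each output value depends only on nearby samples, the error does not tend to zero, even on fixed smooth fields (Theorem 1).
- If each output value depends on $k$ samples located anywhere, convergence is possible. On quasi-uniform nodes we find the optimal $L^2$ error on $H^s$, up to constants in 2D and up to $\sqrt{\log k}$ in 3D (Theorem 2). A sufficiently large fixed $k$ loses exactly one order. The rate stated for the PPKM needs $k$ of order $M^{7/16}$ in 2D and, up to a logarithm, $M^{8/15}$ in 3D.
- If the nodes may be placed freely, we find the optimal uniform error up to constants, for every $d\ge2$ and every Hölder–Zygmund exponent $s>0$ (Theorem 3).

Our stencil model is a continuum version of the local filters studied in theoretical computer science (Ailon et al., 2008; Saks and Seshadhri, 2010). The proofs borrow lamination (Tartar, 1979), stochastic quadrature (Bakhvalov, 1959; Haber, 1969), dyadic transport trees (Xia, 2003), and the solution of the divergence equation by averaging over segments (Bogovskii, 1979).

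Section 2 defines the problem and constructs the schemes. Section 3 proves the lower bounds and the resulting rates. Section 4 specializes them to the PPKM, and Section 5 discusses their scope.

## 2. Incompressible Reconstruction with Small Stencils

### 2.1 Overview of the reconstruction problem

Let $d\ge2$, let $Y\subset\mathbb T^d=\mathbb R^d/\mathbb Z^d$ consist of $M$ nodes, and put $h=M^{-1/d}$. We call $Y$ *quasi-uniform* if its separation distance and fill distance lie between two fixed multiples of $h$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $s$ and these multiples.

A *reconstruction* is any map $\mathcal R$ that sends data $f\in(\mathbb R^d)^Y$ to a bounded measurable vector field, defined at every point. We write $\mathcal Rv$ for $\mathcal R(v|_Y)$.

- $\mathcal R$ is *incompressible* if $\nabla\cdot\mathcal Rf=0$ in distributions for every $f$.
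- $\mathcal R$ has *stencil size* $k$ if for each $f$ there are sets $S_x\subset Y$, measurable in $x$, with $|S_x|\le k$, such that $\mathcal Rf'(x)=\mathcal Rf(x)$ whenever $f'=f$ on $S_x$.

The stencils may depend on the data and need not lie near $x$. Every $f$ is the sample of a smooth divergence-free field (Section 2.2), so it would be equivalent to require incompressibility only for such samples.

Let $\mathcal V^s$ be the set of divergence-free fields in the unit ball of $H^s$, where $s>d/2$. Put $r=\lfloor s\rfloor+1$. For $s>0$, let $\mathcal W^s$ be the corresponding set for the Hölder–Zygmund norm
$$\|v\|_{\mathcal C^s}=\|v\|_\infty+\sup_{t\ne0}|t|^{-s}\|\Delta_t^rv\|_\infty .$$
Here $\Delta_t^r$ is the $r$th difference with step $t$, and $\|\cdot\|_\infty$ is the supremum norm. We study
$$E_p(Y,k)=\inf_{\mathcal R}\sup_{v\in\mathcal V^s}\|v-\mathcal Rv\|_p\quad(p=1,2),\qquad E_\infty(M,k)=\inf_{|Y|\le M}\inf_{\mathcal R}\sup_{v\in\mathcal W^s}\|v-\mathcal Rv\|_\infty,$$
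where $\mathcal R$ ranges over incompressible reconstructions of stencil size $k$. Throughout,
$$\gamma=\frac1{d-1}+\frac1{2s},\qquad L_j=2^{-j}.$$

### 2.2 Our construction

We first build random schemes that have small stencils and are divergence-free in expectation. We then interleave their realizations in thin layers, which gives a deterministic scheme that is exactly divergence-free. Three elementary tools are used throughout. We obtain fractional Sobolev bounds for smooth fields by interpolating between integer orders.

**Divergence-free bumps.** Let $\phi$ be smooth, supported in the unit ball, and equal to $-|x|^2/(2d-2)$ near $0$. The matrix $\Psi=(-\Delta I+\nabla\nabla^\top)\phi$ has divergence-free columns, and $\Psi(0)=I$. If $q\le1/20$ is less than half the separation distance, then $\mathcal Jf=\sum_{y\in Y}\Psi((\cdot-y)/q)f_y$ is a smooth divergence-free interpolant of $f$. For quasi-uniform $Y$ we take $q\asymp h$. The supports are disjoint, so
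$$\|\mathcal Jf\|_2+h^s\|\mathcal Jf\|_{H^s}\lesssim\Big(h^d\sum_y|f_y|^2\Big)^{1/2}.\tag{2}$$

**Local solves.** Let $g$ be bounded with mean zero on a box $Q$ whose sides are at most $L$. There is a field $\mathcal B_Qg$, linear in $g$ and zero outside $Q$, such that
$$\nabla\cdot\mathcal B_Qg=g1_Q,\qquad\|\mathcal B_Qg\|_\infty\lesssim L\|g\|_\infty.\tag{3}$$
Indeed, let $g^{(i)}$ be the average of $g$ over the first $i$ variables. Take as the $i$th component the primitive of $g^{(i-1)}-g^{(i)}$ in $x_i$ that vanishes on both faces normal to $e_i$.

**Face means.** On a grid of cubes, let $\langle g\rangle$ be the function of cell means of $g$. Let $\Pi u$ be the lowest-order Raviart–Thomas interpolant. On each cell, $(\Pi u)_i$ is the affine function of $x_i$ that matches the means of $u_i$ on the two faces normal to $e_i$. Then
$$\partial_i(\Pi u)_i=\langle\partial_iu_i\rangle,\qquad\|\Pi u\|_\infty\lesssim\|u\|_\infty.\tag{4}$$

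### 2.3 From random stencils to exact incompressibility

**Lemma 1 (Interleaving).** *Let $\mathcal V$ be a bounded equicontinuous set of fields, and let $\varepsilon,\rho>0$. Let $\mathcal A$ be a uniformly bounded random linear map from $(\mathbb R^d)^Y$ to $L^\infty$. Assume that:*

*(i) for every realization, $\mathcal Af$ involves at most $k$ nodes on each ball of radius $\rho$;*

*(ii) $\nabla\cdot\mathbb E\mathcal Af=0$ for every $f$;*

*(iii) either $p=2$ and $\mathbb E\|v-\mathcal Av\|_2^2\le\varepsilon^2$ for all $v\in\mathcal V$, or $p=\infty$ and $\|v-\mathcal Av\|_\infty\le\varepsilon$ for all $v\in\mathcal V$ and all realizations.*

*Then there is a deterministic linear incompressible reconstruction with $C^\infty$ values, stencil size $O(k)$, and $L^p$ error $O(\varepsilon)$ on $\mathcal V$. The constants depend only on $d$.*

*Proof.* **Step 1: finitely many realizations.** Mollify the output at a radius below $\rho/2$. By equicontinuity, the increase in error can be made as small as we wish. The realizations now form a totally bounded set of operators into $C(\mathbb T^d)$. Round each to a member of a fine finite net of realizations.

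The original mean minus the rounded mean is an arbitrarily small operator $\mathcal E$ with smooth values. Write $\mathcal E=\sum_y\mathcal E_y$, where $\mathcal E_yf$ involves only $f_y$. Adding $M\mathcal E_y$, with $y\in Y$ uniform and independent, restores the mean. We obtain maps $\mathcal A_1,\dots,\mathcal A_T$ with smooth values and probabilities $\pi_t>0$. They satisfy (i)–(iii) with $k+1$, $\rho/2$ and $2\varepsilon$.

**Step 2: layers.** Let $\theta:\mathbb R\to\{1,\dots,T\}$ have period one and equal $t$ on a subinterval of $[0,1)$ of length $\pi_t$. Take a grid of small side $\lambda$, with $1/\lambda$ an integer. Put $t_i(x)=\theta(x_{i+1}/\lambda)$, where $x_{d+1}=x_1$, and define
$$u_i(x)=(\Pi\mathcal A_{t_i(x)}f)_i(x).$$
Since $t_i$ does not depend on $x_i$, (4) gives
$$g:=\nabla\cdot u=\sum_i\langle\partial_i(\mathcal A_tf)_i\rangle\big|_{t=t_i(x)}.$$
The layers cut each cell into $T^d$ boxes. On each box, $g$ is constant, and $u$ and $g$ involve at most $d(k+1)$ nodes. By (ii), $g$ has mean zero on each cell. It is also bounded independently of $\lambda$.

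**Step 3: a sparse correction.** Rescale a cell to the unit cube. For each $y\in Y$, choose a polygonal path in the open cube that visits the interior of every box. If the paths are in general position, no point lies on three of them. The same then holds for sufficiently thin closed neighborhoods $N_y$ of the paths.

Suppose that $G$ is constant on each box and has mean zero. In each box, use (3) to move the mass of $G$ to a fixed small bump centered on the path of $y$. Then cancel these bumps by flows along the path, mollified within $N_y$. The resulting bounded field is linear in $G$ and has divergence $G$. It is supported in the union of $N_y$ and the boxes where $G\ne0$.

In every cell, apply this construction to the part of $g$ that comes from $f_y$, and sum over $y$. We obtain a field $u'$ with $\nabla\cdot u'=g$ and $\|u'\|_\infty\le C'\lambda|f|$, where $C'$ is independent of $\lambda$ and $f$. Thus $u-u'$ is divergence-free. Each point has a neighborhood that meets at most $2^d$ boxes and two of the sets $N_y$. On that neighborhood, $u-u'$ involves $O(k)$ nodes.

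**Step 4: the error.** Let $\lambda\to0$. Then $(u-u')_i(x)-(\mathcal A_{t_i(x)}f)_i(x)\to0$ uniformly in $x$ and in bounded $f$. This settles the case $p=\infty$. For $p=2$, equicontinuity gives
$$\sum_i\int|v_i-(\mathcal A_{t_i(x)}v)_i|^2\,dx\longrightarrow\sum_t\pi_t\|v-\mathcal A_tv\|_2^2\le4\varepsilon^2$$
uniformly on $\mathcal V$. Fix a small $\lambda$ and mollify once more. If the radius is small enough, compactness shows that the stencil bound survives, and equicontinuity preserves the error bound. ∎

### 2.4 Quasi-uniform nodes

Let $K$ be the gradient of the periodic Green function of the Laplacian. Thus $\nabla\cdot K=\delta_0-1$, $|K(x)|\lesssim|x|^{1-d}$ and $|\nabla K(x)|\lesssim|x|^{-d}$. It follows that
$$\|K\|_1\lesssim1,\qquad\|K-K(\cdot-t)\|_1\lesssim|t|\log(2+1/|t|).\tag{5}$$
For a nonzero integrable field $F$ and a function $g$, define
$$F\circledast g=\|F\|_1\,\frac{F(\tau)}{|F(\tau)|}\,g(\cdot-\tau),$$
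where $\tau$ is an independent random point with density $|F|/\|F\|_1$. This field uses one translate of $g$. It has mean $F*g$, and its $L^p$ norm is $\|F\|_1\|g\|_p$.

**Proposition 1.** *Let $d\ge2$, $s>d/2$, and let $Y$ be quasi-uniform. There is a constant $k_0$ such that, for $k\ge k_0$,*
$$E_2(Y,k)\lesssim h^s+h^{s-1}k^{-\gamma}.$$
*The bound is attained by a linear reconstruction with smooth values.*

*Proof.* It suffices to achieve stencil size $O(k)$, and we may assume that $M$ is large. Fit polynomials of degree $\lceil s\rceil-1$ to the data by least squares on balls of radius $Ch$. Blend them with a smooth partition of unity to obtain a field $a$. It involves $O(1)$ nodes on each ball of radius $h$. For data from $v\in\mathcal V^s$, the standard estimate for such fits (Wendland, 2005, Ch. 3; Dupont and Scott, 1980) is
$$\|v-a\|_2+h\|\nabla(v-a)\|_2\lesssim h^s.\tag{6}$$
The field $a-K*(\nabla\cdot a)$ is the orthogonal projection of $a$ onto divergence-free fields, so its error is $O(h^s)$. We construct an unbiased estimator of it.

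**Step 1: scales.** Choose $0\le J\le n$ with $L_n\asymp h$ and $H:=L_J\asymp\min(1,hk^\gamma)$. For $j\le n$, let $\beta_j$ be the uniform probability density on $[0,L_j]^d$, and let $\nu_j$ be the uniform probability measure on $\{0,L_j\}^d$. Then $\beta_{j-1}=\beta_j*\nu_j$. Put $\beta_{n+1}=\delta_0$ and
$$K_J=K,\qquad K_j=K-K*\nu_j\quad(J<j\le n),\qquad K_{n+1}=K-K*\beta_n.$$
Telescoping gives $K=\sum_{j=J}^{n+1}K_j*\beta_j$. By (5), $\|K_j\|_1\lesssim jL_j$ for $j>J$.

**Step 2: fluxes.** We claim that $\beta_j*(\nabla\cdot a)$ has an estimator $D_j$ that is unbiased for all data, involves $O((L_j/h)^{1/\gamma})$ nodes on each ball of radius $h$, and satisfies
$$\mathbb E\|D_j\|_2^2\lesssim(h^s/L_j)^2\qquad(v\in\mathcal V^s).\tag{7}$$
For $j=n+1$, take $D_j=\nabla\cdot a$ and use (6).

For $j\le n$, we have $\beta_j*(\nabla\cdot a)=\sum_i(\partial_i\beta_j)*a_i$, where $\partial_i\beta_j$ is $\pm L_j^{-d}$ times surface measure on two faces of a cube. The same expression vanishes for $v$, so its $L^2$ norm is $O(h^s/L_j)$ by (6).

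Divide each face into $m^{d-1}\asymp(L_j/h)^{1/\gamma}$ patches $P$ of side $\ell=L_j/m$. Define $D_j$ by replacing surface measure on each patch with the quadrature rule
$$F\longmapsto\int_PI_PF+|P|\,(F-I_PF)(\zeta_P).$$
Here $I_P$ is tensor-product Lagrange interpolation of degree $r$, and the $\zeta_P\in P$ are independent uniform points. Each rule uses $O(1)$ points.

The error of this rule is a random measure $\epsilon_P$ with mean zero and total variation $O(\ell^{d-1})$. It annihilates polynomials of degree $r$, so $|\widehat{\epsilon_P}(\xi)|\lesssim\ell^{d-1}(\ell|\xi|)^s$. Applying Plancherel's theorem to $v$ and Young's inequality to $a-v$ gives
$$\|\epsilon_P*a\|_2\lesssim\ell^{d-1}(\ell^s+h^s).$$
By independence,
$$\mathbb E\|D_j-\mathbb ED_j\|_2^2\lesssim L_j^{-2}m^{1-d}(\ell^{2s}+h^{2s}).$$
Since $2s+d-1=2s\gamma(d-1)$, we have $m^{1-d}\ell^{2s}=L_j^{2s}m^{-2s\gamma(d-1)}\asymp h^{2s}$. This proves (7).

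**Step 3: assembly.** Let $Z_j$ be the average of $N_j=\lceil2^{(j-J)/(2\gamma)}\rceil$ independent copies of $K_j\circledast D_j$, with different levels independent. Put $\mathcal Af=a-\sum_jZ_j$. Its mean is $a-K*(\nabla\cdot a)$. The number of nodes that it involves on a ball of radius $h$ is at most a constant times
$$\sum_jN_j(L_j/h)^{1/\gamma}\lesssim(H/h)^{1/\gamma}\lesssim k.$$
By (6) and (7),
$$\mathbb E\|v-\mathcal Av\|_2^2\lesssim h^{2s}\Big(1+H^{-2}+\sum_{j>J}\frac{j^2}{N_j}\Big)\lesssim h^{2s}H^{-2},$$
because the last sum is $O((1+J)^2)$. Lemma 1 completes the proof. ∎

### 2.5 Freely placed nodes

When the nodes can be chosen, it pays to concentrate them on the faces across which fluxes are measured.

**Proposition 2.** *Let $d\ge2$ and $s>0$. There is a constant $k_0$ such that, for $k_0\le k\le M$,*
$$E_\infty(M,k)\lesssim M^{-s/d}+(k/M)^{(s-1)_+/d}k^{-s/(d-1)}.$$
*The bound is attained by a linear reconstruction with smooth values.*

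*Proof.* It suffices to use $O(M)$ nodes and stencil size $O(k)$. Fix $0\le J\le n$ and positive integers $m_J,\dots,m_n$ with $m_n=1$. Let $a_j$ be the continuous piecewise tensor-product Lagrange interpolant of degree $r$ on the grid of side $L_j/m_j$.

Whitney's inequality (Brudnyi, 1970) bounds the uniform distance from $v$ to polynomials of degree less than $r$ on a cube $Q$ by $C\sup_{|t|\le\operatorname{diam}Q}\|\Delta_t^rv\|_\infty$. Hence, for $v\in\mathcal W^s$,
$$\|v-a_j\|_\infty\lesssim\varepsilon_j:=(L_j/m_j)^s.$$
We sample all nodes of $a_n$. For $j<n$, we sample only the nodes of $a_j$ on the faces of the grid of side $L_j$. These determine the trace of $a_j$ on those faces, which is all that we use.

Let $\langle\cdot\rangle_j$, $\Pi_j$ and $\mathcal B_j$ be the operators of Section 2.2, applied cell by cell on the grid of side $L_j$. Put $g_j=\langle\nabla\cdot a_j\rangle_j$ for $j\le n$, and $g_{n+1}=\nabla\cdot a_n$. Define
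$$\mathcal Af=a_n-\sum_{j=J}^n\mathcal B_j\big(g_{j+1}-\langle g_{j+1}\rangle_j\big)-\sum_{j=J}^{n-1}\Pi_j(a_{j+1}-a_j)-K\circledast g_J.$$
By (4), $\nabla\cdot\Pi_j(a_{j+1}-a_j)=\langle g_{j+1}\rangle_j-g_j$. Moreover, $\langle g_{n+1}\rangle_n=g_n$ and $\int g_J=0$. Therefore, for all data,
$$\nabla\cdot\mathbb E\mathcal Af=g_{n+1}-\sum_{j=J}^n(g_{j+1}-g_j)-g_J=0.$$

A field $v\in\mathcal W^s$ has zero flux out of every cube, so $|g_j|\lesssim\varepsilon_j/L_j$ for $j\le n$. For a test function $\varphi$ supported in one finest cell, $\int g_{n+1}\varphi=\int(v-a_n)\cdot\nabla\varphi$. Equivalence of norms on polynomials then gives $|g_{n+1}|\lesssim\varepsilon_n/L_n$. Up to constants, the error of every realization, the number of nodes, and the number of nodes involved on a ball of radius $L_n$ are therefore at most
$$\frac{\varepsilon_J}{L_J}+\sum_j\varepsilon_j,\qquad\sum_j2^{jd}m_j^{d-1},\qquad\sum_jm_j^{d-1},\tag{8}$$
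respectively.

If $s>1$, choose $J<n$ with $2^n\asymp M^{1/d}$ and $2^J\asymp(M/k)^{1/d}$, and set
$$m_J=\lceil k^{1/(d-1)}\rceil,\qquad m_j=\lceil2^{(n-j)(1+1/d)}\rceil\quad(j>J).$$
If $s\le1$, choose $J=0$ and $2^n\asymp\min(M^{1/d},k^{1/(d-1)})$, and set
$$m_j=\lceil2^{\,n-j+\min(j,n-j)/d}\rceil.$$
Since $(1+1/d)(d-1)<d$, all sums in (8) are bounded by geometric series. In both cases the last two are $O(M)$ and $O(k)$. The error is $O(2^{-ns}+L_J^{s-1}k^{-s/(d-1)})$ in the first case and $O(2^{-ns})$ in the second. Apply Lemma 1. ∎

Either scheme can be made interpolatory by adding $\mathcal J(f-(\mathcal Rf)|_Y)$ with $q$ very small. This preserves the error bound and increases the stencil size to at most $2k+1$.

## 3. Lower bounds and convergence rates

All test fields in this section are compactly supported inside one period cell. After rescaling, the lower bounds therefore also hold on any bounded domain, even for fields that vanish near its boundary. We begin by showing that distant samples are indispensable.

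**Theorem 1 (No convergence with stencils of small radius).** *Let $d\ge2$. There are a smooth divergence-free field $v$ and a constant $c>0$ with the following property. Let $Y$ be any finite set, and let $\mathcal R$ be an incompressible reconstruction whose value at each $x$ depends only on the samples within distance $1/10$ of $x$. Then*
$$\|v-\mathcal Rv\|_1+\|\mathcal R0\|_1\ge c.$$

*Proof.* Work in $(-\frac12,\frac12)^d$ and put $\varrho=(x_1^2+x_2^2)^{1/2}$. Take the vortex
$$v=\chi(\varrho,x_3,\dots,x_d)\,(-x_2,x_1,0,\dots,0),$$
where $\chi\ge0$ is smooth, nonzero, and supported where $\varrho\ge1/5$ and $|x|_\infty\le3/10$. Let $A=\varrho^{-2}(-x_2,x_1,0,\dots,0)$ be the gradient of the polar angle. Let $U$ be the closed $1/10$-neighborhood of the support of $v$. On $U$ we have $|A|\le10$.

Pass from the zero data to $v|_Y$ by changing one sample at a time. Each step changes the output by a divergence-free field supported in a ball of radius $1/10$ centered in the support of $v$. The angle has a smooth branch near that ball, so this change is orthogonal to $A$. Hence $\int_U(\mathcal Rv-\mathcal R0)\cdot A=0$, and
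$$0<\int\chi=\int_U(v-\mathcal Rv+\mathcal R0)\cdot A\le10\big(\|v-\mathcal Rv\|_1+\|\mathcal R0\|_1\big).\qquad∎$$

For stencils of arbitrary shape, we give $\mathcal R$ the samples of a field $w$ that has sources. Incompressibility forces
$$\int|w-\mathcal Rw|\,|\nabla\varphi|\ge\Big|\int\varphi\,\nabla\cdot w\Big|\tag{9}$$
for all smooth $\varphi$. We then cancel the sources with a flow that avoids the stencil, so that $\mathcal R$ cannot distinguish $w$ from a divergence-free field.

The flow is assembled across scales. Let $b$ be a smooth probability density supported in the unit ball, and put $b_t=t^{-d}b(\cdot/t)$. Suppose that we are given:

- widths $\ell_1>\dots>\ell_J$ with $\ell_{j-1}\le2\ell_j$;
- signed measures $\mu_1=0,\mu_2,\dots,\mu_{J+1}$;
- vector measures $u_1,\dots,u_J$ with $\nabla\cdot u_j=\mu_{j+1}-\mu_j$.

Put $B_1=0$ and $B_j(x)=\int_{\ell_j}^{\ell_{j-1}}x\,b_t(x)\,dt/t$ for $j\ge2$. Then $B_j$ is supported in the ball of radius $\ell_{j-1}$, satisfies $|\partial^\alpha B_j|\lesssim\ell_j^{1-d-|\alpha|}$, and has divergence $b_{\ell_j}-b_{\ell_{j-1}}$. By telescoping,
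$$z=\sum_{j=1}^Jz_j,\quad z_j=u_j*b_{\ell_j}+\mu_j*B_j,\qquad\text{satisfies}\qquad\nabla\cdot z=\mu_{J+1}*b_{\ell_J}.\tag{10}$$

We write $[x\to y]=\int_0^1(y-x)\delta_{x+t(y-x)}\,dt$ for the unit flow along a segment. Its divergence is $\delta_x-\delta_y$. Given a root cube $Q_1$ of side $1/2$, we denote by $\mathcal D_j$ its half-open dyadic subcubes of side $L_j$. A cube $Q$ has center $x_Q$ and parent $\widehat Q$.

We also need the usual sampling bounds
$$E_1(Y,k)\gtrsim h^s,\qquad E_\infty(M,k)\gtrsim h^s.\tag{11}$$
To prove them, divide $[\frac14,\frac34]^d$ into at least $2M$ equal cubes of side $\asymp h$. In each cube without nodes, place a rescaled column of $\Psi$ of height $ch^s$. For small $c$, the sum and its negative lie in the relevant unit ball. Both have zero data, and their $L^1$ norm is $\gtrsim h^s$.

**Theorem 2 (Quasi-uniform nodes).** *Let $d\in\{2,3\}$, $s>d/2$, and let $Y$ be quasi-uniform. Put $\Lambda=1$ if $d=2$, and $\Lambda=\sqrt{\log2k}$ if $d=3$. Then*
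$$h^s+\Lambda^{-1}h^{s-1}k^{-\gamma}\lesssim E_1(Y,k)\le E_2(Y,k)\lesssim h^s+h^{s-1}k^{-\gamma}.$$
*The lower bound holds for all $k\ge1$, and the upper bound for $k\ge k_0$.*

*Proof.* The upper bound is Proposition 1. For the lower bound, (11) allows us to assume $hk^\gamma\le1/2$. Choose $J\ge1$ with $H:=L_J\asymp hk^\gamma$. Put $\sigma=s+(d-1)/2$ and fix $0<\epsilon<(s-1)/\sigma$. For a small constant $c_0$, set
$$\kappa=c_0k^{-1/(d-1)},\qquad\kappa_j=2^{-\epsilon(J-j)}\kappa,\qquad\ell_j=\kappa_jL_j.$$
Then
$$\ell:=\ell_J\asymp hk^{1/(2s)}\gtrsim h,\qquad\kappa^{-\sigma}\asymp k^{s\gamma}\asymp(H/h)^s.\tag{12}$$

Fix a smooth field $w_0$ supported in $(\frac14,\frac58)^d$ with $g=\nabla\cdot w_0\not\equiv0$, and let $w=w_0*b_\ell$. For small $c_0$ we have $\int g\,\nabla\cdot w\ge\frac12\int g^2$. By (9), every incompressible $\mathcal R$ satisfies
$$\|\eta w-\mathcal R(\eta w)\|_1\gtrsim\eta\qquad(\eta>0).\tag{13}$$

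**Step 1: a random network of tubes.** Let $Q_1=\tau+[0,\frac12)^d$, with $\tau$ uniform in $[\frac18,\frac14]^d$. This cube contains the support of $g$. Put $m_Q=\int_Qg$, so that $|m_Q|\lesssim|Q|$ and $m_{Q_1}=0$. For $Q\in\mathcal D_J$, let $\omega_Q$ be the uniform probability measure on the *axis* of $Q$, the segment through $x_Q$ parallel to $e_1$. Define
$$\mu_j=\sum_{Q\in\mathcal D_j}m_Q\delta_{x_Q}\quad(j\le J),\qquad\mu_{J+1}=\sum_{Q\in\mathcal D_J}m_Q\omega_Q,$$
$$u_j=\sum_{Q\in\mathcal D_{j+1}}m_Q[x_Q\to x_{\widehat Q}]\quad(j<J),\qquad u_J=\sum_{Q\in\mathcal D_J}m_Q\int[x\to x_Q]\,d\omega_Q(x).$$
Let $z$ be given by (10).

In each cube of $\mathcal D_j$, the measure $u_j$ lives on $O(1)$ segments, each carrying flux $O(L_j^d)$. Hence $z_j$ is supported in tubes of total volume $O(\kappa_j^{d-1})$, and $|\partial^\alpha z_j|\lesssim L_j^d\ell_j^{1-d-|\alpha|}$. This gives $\|z_j\|_{H^s}\lesssim L_j^{1-s}\kappa_j^{-\sigma}$. By the choice of $\epsilon$ and (12),
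$$\|z\|_{H^s}\lesssim H^{1-s}\kappa^{-\sigma}\asymp Hh^{-s}.\tag{14}$$
The support of $z$ lies in $\tau+Z$, where $Z$ is a fixed set of volume at most $C\kappa^{d-1}$, with $C$ independent of $c_0$. We can therefore fix $c_0$ so that
$$\mathbb P(y\in\tau+Z)\le\frac1{2(k+1)}\qquad\text{for every point }y.\tag{15}$$

**Step 2: carrying the sources to the tubes.** On $Q\in\mathcal D_J$, use coordinates $(x_1,x')$ centered at $x_Q$, and define
$$\psi_0=\mathcal B_Q\Big(g-\frac{m_Q}{|Q|}\Big)+\frac{m_Q}{|Q|}\left(0,\ \frac{x'}{d-1}\Big[1-\Big(\frac H{2|x'|_\infty}\Big)^{d-1}\Big]\right).$$
Put $\psi_0=0$ outside $Q_1$. The second field has zero normal component on $\partial Q$. Its singular term is divergence-free off the axis, by homogeneity. Its divergence is therefore $m_Q(1_Q/|Q|-\omega_Q)$, and so $\nabla\cdot\psi_0=g-\mu_{J+1}$.

Extend the grid $\mathcal D_J$ over the torus, and let $\varrho(x)$ be the distance to the nearest axis. Then $|\psi_0|\lesssim H^{d-1}\varrho^{2-d}$. Thus $\psi=\psi_0*b_\ell$ satisfies
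$$|\partial^\alpha\psi|\lesssim\ell^{-|\alpha|}G,\qquad G=H^{d-1}(\ell+\varrho)^{2-d}.$$
For $d=2$, we have $\|G\|_2=H$. For $d=3$,
$$\|G\|_2^2\lesssim H^2\int_0^H\frac{t\,dt}{(\ell+t)^2}\lesssim H^2\log2k.$$
Since $\ell\gtrsim h$, the function $G$ varies by a bounded factor on balls of radius $h$. Hence $h^d\sum_yG(y)^2\lesssim\|G\|_2^2$. By (2), the field $\widetilde\psi=\psi-\mathcal J(\psi|_Y)$ satisfies
$$\widetilde\psi|_Y=0,\qquad\nabla\cdot\widetilde\psi=(g-\mu_{J+1})*b_\ell,\qquad\|\widetilde\psi\|_2+h^s\|\widetilde\psi\|_{H^s}\lesssim H\Lambda.\tag{16}$$

**Step 3: conclusion.** By (10), (14) and (16), there is $\eta\asymp h^s/(H\Lambda)$, independent of $\tau$, such that
$$v_\tau=\eta(w-z-\widetilde\psi)\in\mathcal V^s.$$
Let $\mathcal R$ have stencil size $k$, and let $S_x$ be its stencils for the data $\eta w|_Y$. These do not depend on $\tau$. By (15), for each $x$ the set $S_x\cup\{x\}$ misses $\tau+Z$ with probability at least $1/2$. On that event,
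$$\mathcal Rv_\tau(x)=\mathcal R(\eta w)(x),\qquad v_\tau(x)=\eta w(x)-\eta\widetilde\psi(x).$$
Fubini's theorem, (13) and (16) now give
$$\sup_\tau\|v_\tau-\mathcal Rv_\tau\|_1\ge\tfrac12\|\eta w-\mathcal R(\eta w)\|_1-\eta\sup_\tau\|\widetilde\psi\|_1\ge c\eta-Ch^s.$$
Together with (11), this yields $E_1(Y,k)\gtrsim h^s+\eta$, which is the claim. ∎

Arbitrary nodes may cluster, so (2) is no longer available. Instead we route the flow between the nodes.

**Lemma 2 (Transport around finitely many points).** *Let $\kappa=c_0k^{-1/(d-1)}$, with $c_0=c_0(d)$ small. To each cube $Q$ of side $L$ and each finite set $S$ with $|S\cap Q|\le k+1$, one can assign a set $G_Q(S)\subset Q$ such that:*

*(a) $|Q\setminus G_Q(S)|\le2^{-d-2}|Q|$, and $G_Q(S)$ can only shrink when $S\cap Q$ grows;*

*(b) each point of $G_Q(S)$ is at distance greater than $\kappa L$ from $S\cup Q^c$;*

*(c) if $g$ is bounded, vanishes off $G_Q(S)$ and has integral zero, then $g=\nabla\cdot u$, where $\|u\|_\infty\lesssim L\|g\|_\infty$ and $u$ vanishes within distance $\kappa L$ of $S\cup Q^c$.*

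*Proof.* Call $x,y\in Q$ *partners* if the segment between them stays at distance greater than $\kappa L$ from $S\cup Q^c$. If $x$ and $y$ are independent and uniform in $Q$, then for each $t\in[0,1]$,
$$(1-t)x+ty\ \text{ has density at most }2^d/|Q|.\tag{17}$$
This follows by conditioning on the endpoint with the smaller weight.

A segment that comes within $\kappa L$ of a given point stays within $2\kappa L$ of it for a set of $t$ of length at least $\kappa/\sqrt d$. By (17), this event has probability $O(\kappa^{d-1})$. By convexity, the segment comes within $\kappa L$ of $Q^c$ only if an endpoint does, which has probability $O(\kappa)$. Thus $x$ and $y$ fail to be partners with probability $O(c_0)$.

Let $G_Q(S)$ consist of the points whose partners fill at least three quarters of $Q$. Then (b) and monotonicity are immediate, and Markov's inequality gives the volume bound in (a).

For (c), we may assume $m=\int g^+=\int g^->0$. Draw $x$ and $x'$ independently with densities $g^+/m$ and $g^-/m$. Their common partners fill at least half of $Q$; draw $y$ uniformly among them. Put
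$$u=m\,\mathbb E\big([x\to y]-[x'\to y]\big).$$
Then $\nabla\cdot u=g$, and $u$ vanishes where required. The laws of $(x,y)$ and $(x',y)$, multiplied by $m$, have densities at most $2\|g\|_\infty/|Q|$. Hence (17) gives $|u|\lesssim L\|g\|_\infty$. ∎

**Theorem 3 (Freely placed nodes).** *Let $d\ge2$, $s>0$ and $k_0\le k\le M$. Then*
$$E_\infty(M,k)\asymp M^{-s/d}+(k/M)^{(s-1)_+/d}\,k^{-s/(d-1)}.$$
*The lower bound holds for all $1\le k\le M$.*

*Proof.* By Proposition 2 and (11), it remains to bound $E_\infty$ below by the second term. Let $|Y|\le M$ and $Q_1=[\frac14,\frac34)^d$. Take $\kappa$ from Lemma 2 and put $\ell_j=\kappa L_j$. Let $J\ge3$ be the least level at which $\mathcal D_J$ has at least $8M/k$ cubes. Then $H:=L_J\asymp(k/M)^{1/d}$.

**Step 1: the sources.** The slabs $U^+=Q_1\cap\{x_1<\frac38\}$ and $U^-=Q_1\cap\{x_1\ge\frac58\}$ each contain a quarter of the cubes of $\mathcal D_J$. At most $M/k$ cubes contain more than $k$ nodes. In each slab we can therefore select cubes of total volume $|Q_1|/8$, each containing at most $k$ nodes. Put
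$$\mu_{J+1}=\sum_{Q\text{ selected}}\pm\frac{|Q|}{|G_Q(Y)|}1_{G_Q(Y)},$$
with the sign of the slab that contains $Q$. The total mass is zero.

**Step 2: flows that avoid a stencil.** Call $S$ *admissible* if $|S|\le k+1$ and $S\cap U^\pm\subset Y$. For such $S$ and $Q\in\mathcal D_j$ with $2\le j\le J$, let $W_Q=G_Q(S)\cap G_{\widehat Q}(S)$. Lemma 2(a) gives $|W_Q|\ge|Q|/2$. Set
$$\mu_1=0,\qquad\mu_j=\sum_{Q\in\mathcal D_j}\mu_{J+1}(Q)\frac{1_{W_Q}}{|W_Q|}\quad(2\le j\le J).$$
All the densities $\mu_j$ are bounded by $2$ in absolute value.

On each $Q\in\mathcal D_j$, the function $\mu_{j+1}-\mu_j$ has integral zero and vanishes off $G_Q(S)$. For $j=J$, this uses the inclusion $G_Q(Y)\subset G_Q(S)$ on selected cubes. Applying Lemma 2(c) in each cube gives $u_j$ with $\nabla\cdot u_j=\mu_{j+1}-\mu_j$ and $|u_j|\lesssim L_j$.

Let $z^S$ be the field (10). Its divergence does not depend on $S$. It vanishes on $S$, because $u_j$ vanishes within $\ell_j$ of $S$ and $\mu_j$ vanishes within $\ell_{j-1}$ of $S$. Moreover, $|\partial^\alpha z_j|\lesssim L_j\ell_j^{-|\alpha|}$. Hence $\|z^S\|_\infty\lesssim1$, and since $0<s<r$,
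$$\|\Delta_t^rz^S\|_\infty\lesssim\sum_jL_j\min\{1,(|t|/\ell_j)^r\}\lesssim|t|^s\max_jL_j\ell_j^{-s}\lesssim|t|^s\kappa^{-s}H^{-(s-1)_+}.$$
There is therefore $\eta\asymp H^{(s-1)_+}k^{-s/(d-1)}$ with $\|\eta z^S\|_{\mathcal C^s}\le\frac12$ for every admissible $S$.

**Step 3: conclusion.** Put $w=z^\varnothing$. Fix a smooth $\varphi$ that equals $1$ near $\overline{U^+}$ and $0$ near $\overline{U^-}$. Then $\int\varphi\,\nabla\cdot w=|Q_1|/8$.

Let $\mathcal R$ be incompressible with stencil size $k$. By (9), there is a point $x\notin U^+\cup U^-$ with $|\eta w(x)-\mathcal R(\eta w)(x)|\gtrsim\eta$. If $S_x$ is the stencil at $x$ for these data, then $S=S_x\cup\{x\}$ is admissible. The field $v=\eta(w-z^S)$ belongs to $\mathcal W^s$ and agrees with $\eta w$ on $S$. Thus
$$|v(x)-\mathcal Rv(x)|=|\eta w(x)-\mathcal R(\eta w)(x)|\gtrsim\eta.\qquad∎$$

**Corollary 1 (Stencil size for the optimal rate).** *Let $M\to\infty$ with $k_0\le k=k(M)\le M$.*

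*(a) Under the assumptions of Theorem 2, $E_2(Y,k)=O(M^{-s/d})$ if $k\gtrsim M^{1/(d\gamma)}$. For $d=2$ this condition is necessary. For $d=3$ it is necessary that $k\gtrsim M^{1/(3\gamma)}(\log M)^{-1/(2\gamma)}$.*

*(b) Under the assumptions of Theorem 3, $E_\infty(M,k)=O(M^{-s/d})$ if and only if $k\gtrsim M^{(d-1)/(d-1+\max(s,1))}$.*

*Proof.* Compare the two terms in each theorem, using $\log2k\lesssim\log M$. ∎

## 4. Results for property-preserving operator learning

The operator kernel of the PPKM is a scalar multiple of the identity, so its regression step commutes with the spatial solve. The prediction for an input $\mathbf a$ thus has the form
$$\mathcal R\Big(\sum_{i=1}^Nc_i(\mathbf a)\,v_i|_Y\Big),$$
where the $v_i$ are the training outputs, the $c_i$ are scalar weights, and $\mathcal R$ is kernel interpolation. Localizing the spatial step means replacing $\mathcal R$. Without a ridge term, the argument of $\mathcal R$ is exact at every training input. Our lower bounds apply there, however large $N$ is.

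Table 1 evaluates the rates at the smoothness $s=5/2+d/2$ used by Sharma et al. It also includes the Kolmogorov exponent $s=1/3$, which motivates their turbulence kernel in 3D.

**Table 1.** Orders of the optimal error and of the smallest stencil that gives the rate $M^{-s/d}$. Entries marked † are sharp up to logarithms. The others are sharp up to constants.

| Nodes and norms | $d$ | $s$ | Optimal error | Stencil size |
|---|---|---|---|---|
| Quasi-uniform, $H^s\to L^2$ | 2 | $7/2$ | $M^{-7/4}+M^{-5/4}k^{-8/7}$ | $M^{7/16}$ |
| Quasi-uniform, $H^s\to L^2$ | 3 | $4$ | $M^{-4/3}+M^{-1}k^{-5/8}$ † | $M^{8/15}$ † |
| Free, $\mathcal C^s\to L^\infty$ | 2 | $7/2$ | $M^{-7/4}+M^{-5/4}k^{-9/4}$ | $M^{2/9}$ |
| Free, $\mathcal C^s\to L^\infty$ | 3 | $4$ | $M^{-4/3}+M^{-1}k^{-1}$ | $M^{1/3}$ |
| Free, $\mathcal C^s\to L^\infty$ | 3 | $1/3$ | $M^{-1/9}+k^{-1/6}$ | $M^{2/3}$ |

If incompressibility is dropped, local polynomial approximation attains the first term in every row with bounded stencils. The second term is therefore the cost of the constraint. In the last row it does not depend on $M$: at Kolmogorov regularity, a fixed stencil size gives no worst-case uniform convergence, wherever the nodes are placed.

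Theorem 1 also covers neural decoders that map nodal velocities to exactly divergence-free fields. If each layer passes information over a distance $O(h)$, convergence on all smooth divergence-free fields requires $\gtrsim M^{1/d}$ layers.

## 5. Discussion

We asked how far the spatial step of the PPKM can be localized while keeping exact incompressibility. Stencils of small radius cannot converge. Sparse stencils of long range can, but they recover the optimal rate only when their size grows like a specific power of $M$. The reason is that point samples determine fluxes only approximately, and an incompressible reconstruction must carry the discrepancies across the domain. In particular, some nonlocal step, such as the matching of potentials in Drake et al. (2021), is necessary.

Our bounds measure dependence on samples, not arithmetic work. They do not exclude fast global solvers, local evaluation after a global precomputation, or schemes restricted to discretely divergence-free data. They are worst-case bounds over smoothness classes, and a particular family of flows may be easier. The constructions in Section 2 establish the exponents on the torus, but they oscillate on fine scales and we make no claim about their derivatives or practical efficiency.

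Two questions remain open: whether the factor $\sqrt{\log2k}$ can be removed from Theorem 2, and how the exponents change when the velocity gradient must also converge.
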